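# Constructing Indoor Radio Map and Floor Plan from an Unlabeled Isotropic Walk: Optimal Error Exponents for Straight Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radio map construction without location labels usually relies on sensor positions, a path loss model, or a calibrated walking speed. This paper shows that, for a diffusive walk, straight walls can replace all three. A device moves in a polygonal area with nearly isotropic steps and small drift. Its pace may vary with position and history within a fixed ratio, and only the received signal strength (RSS) is recorded. The radio map is any bi-Lipschitz map with a Lipschitz derivative, and the noise is independent, centered and sub-Gaussian. Suppose that the walk passes within $\rho$ of every point, where $\rho$ also bounds the anisotropy of the steps and the distance travelled while the noise is averaged out. We recover the trajectory, the radio map and the floor plan, in polynomial time for fixed model constants. Up to logarithmic factors, the error is $\rho$ for a known plan, $\rho^{5/6}$ for an unknown right-angled plan, and $\rho^{1/2}$ for an unknown polygonal plan. Recovery is up to a symmetry of the plan in the first case and up to a similarity in the other two. All three exponents are minimax optimal in this model. For sufficiently long reflected diffusions in a known plan, the error matches, up to logarithmic factors, a lower bound that holds even when the radio map is given.

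**Index Terms:** Localization, radio map, blind calibration, conformal mapping, minimax estimation.

## I. Introduction

Fingerprint localization needs a radio map that assigns an RSS vector to each position. The expensive part of building one is recording where each measurement was taken. It is therefore important to know how much location information an unlabeled sequence contains.

Existing label-free approaches obtain their geometry from three kinds of side information.

*Propagation-based* approaches use sensor positions or a path loss law [1]–[4]. Xing and Chen [1] fitted one signal subspace to each region of a route that visits every region once. They matched the subspaces to the floor plan through the sensor positions, and proved their segmentation optimal for a noise-averaged cost with zero-dimensional subspaces. The later work [4] derived Cramér–Rao bounds for rectilinear motion observed by access points at known positions.

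*Motion-based* approaches use odometry or a prior on the walking speed [5]–[7].

*Manifold-based* approaches include channel charting [8], whose output still has to be aligned with physical space. The closest to this paper is the method of Singer and Coifman [9], applied to localization in [10], [11]. It recovers distances from local covariances, provided that the latent motion has the same covariance everywhere.

This last condition conflicts with a basic premise of [1]: the time spent in each place is unknown. If the pace is unknown, local covariances reveal angles but not lengths. A conformal image of planar Brownian motion is again a Brownian motion at a different pace, so the ambiguity is infinite-dimensional. Two questions arise.

- **What removes the conformal ambiguity?** We show that straight walls suffice, even if their positions are unknown.
- **How accurate can the result be?** At the finest resolution, each local subspace is estimated from very few increments. The local errors must cancel across the floor, although the sojourn times are irregular and depend on the past.

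We make the following contributions, under the model of Section II.

- We construct nearly unbiased local subspace features for an unknown, history-dependent pace, with any number of revisits.
- We prove a quantitative rigidity theorem for nearly conformal maps of polygons. It gives an estimator with error exponents $1$, $5/6$ and $1/2$ for known, right-angled and general plans (Theorem 1).
- We prove that these exponents cannot be improved. For reflected diffusions in a known plan, not knowing the radio map costs only logarithmic factors (Theorem 2).

Several ingredients have precedents. Anderes and Stein [12] estimated a complex dilatation to recover the deformation of a random field sampled at known positions. We also use pre-averaging [13], unbiased evaluation of a function in the spirit of Bernoulli factories [14], multiscale residual constraints [15], and the linearity of the Beltrami equation [16]. The averaging of random dilatations was studied in [17]. Exact rigidity is essentially the Schwarz–Christoffel principle, and the corner singularities behind the exponents are classical [18].

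Section II gives the model. Section III extracts the subspace features. Section IV develops the matching algorithm and its optimality, and Section V concludes. The proofs are in the appendices.

## II. System Model

We identify the plane with $\mathbb C$ and write $\partial,\bar\partial$ for the Wirtinger derivatives. There are $D\ge2$ sensors and $N$ samples, and $\ell=\lceil\log N\rceil$. Fix $L\ge2$. Positive constants $c,C$ depend only on $D$ and $L$. The Hausdorff distance is $d_H$.

### A. Floor Plan and Signal Model

A *floor plan* is a closed connected region $\Omega\subset B(0,L)$ bounded by disjoint simple closed polygons, whose edges are the *walls*. Holes represent pillars and partitions. The class $\mathcal P_L$ consists of the plans with at most $L$ walls such that

- every wall has length at least $1/L$;
- non-adjacent walls are at least $1/L$ apart;
- every corner angle $\theta$ satisfies $|\sin\theta|\ge1/L$.

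Let $d(z)=\operatorname{dist}(z,\partial\Omega)$. The following elementary properties hold uniformly over $\mathcal P_L$.

- **(P1)** Any $p,q\in\Omega$ are joined in $\Omega$ by a path of length at most $C|p-q|$.
- **(P2)** There is a point $z_*$ with $d(z_*)\ge c$ to which every $z\in\Omega$ is joined by a path of length at most $C$. At arclength $s$ along this path, the distance to the walls is at least $c(s+d(z))$.
- **(P3)** For $p\in\partial\Omega$ and $r\le c$, the disc $B(p,r)$ contains a disc of radius $cr$ inside $\Omega$ and another outside $\Omega$.

Call a map *$M$-smooth* if it and its derivative are bounded by $M$ and the derivative is $M$-Lipschitz. Call it *$M$-regular* if it is also $M$-bi-Lipschitz. By (P1), smooth maps on $\Omega$ have first-order Taylor remainder $O(|p-q|^2)$.

The measurement at the unknown position $p_i\in\Omega$ is

$$x_i=f(p_i)+\epsilon_i,\qquad i=1,\dots,N, \tag{1}$$

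where the *radio map* $f:\Omega\to\mathbb R^D$ is unknown and $L$-regular. Given the entire walk, the $\epsilon_i$ are independent and centered. Their unknown laws depend only on $(i,p_i)$ and satisfy $\mathbb E\exp(|\epsilon_i|^2/\sigma^2)\le L$.

*Remark 1 (Relation to the Subspace Model).* The tangent planes of $f(\Omega)$ are the local signal subspaces of [1, Remark 1]. The RSS need not be monotone in any distance, and it may differ greatly on the two sides of a partition.

### B. Sequential Data Collection

Let $\Delta$ be the scale of one step, with $\Delta\le\sigma\le1$. Since $\sigma$ is only an upper bound, noiseless data are included. Define

$$\eta=\sqrt{\sigma\Delta},\qquad m=\lceil\sigma/\Delta\rceil .$$

Over $m$ samples, both the diffusive displacement and the averaged noise have scale $\eta$. Fix a *resolution* $\rho\ge\eta\ell$.

The walk is adapted to a filtration $(\mathcal F_i)$, and "the entire walk" above means $\mathcal F_N$. We assume that there are adapted points $q_i$ with $|q_i-p_i|\le\rho\eta$ whose steps $\zeta_i=q_i-q_{i-1}$ satisfy, conditionally on $\mathcal F_{i-1}$:

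- **(M1)** $\mathbb E\exp(|\zeta_i|^2/(L\Delta^2))\le L$.
- **(M2)** Whenever $d(p_{i-1})\ge\rho$,
$$\mathbb E|\zeta_i|^2\ge\Delta^2/L,\qquad|\mathbb E\zeta_i|\le\rho\Delta^2/\eta,\qquad|\mathbb E\zeta_i^2|\le\rho\Delta^2 .$$

The last condition involves the complex square and expresses near isotropy. No Markov property or stationarity is assumed, and no reflection law is prescribed.

Usually $q_i=p_i$. The extra freedom allows inertia when $\sigma$ is of order one. If the velocity follows $v_i=\beta v_{i-1}+e_i$ with fixed $0\le\beta<1$ and $|e_i|\le C\Delta$, then $q_i=p_i+\beta v_i/(1-\beta)$ has steps $e_i/(1-\beta)$.

Our guarantees hold on the *survey event* $\mathcal E$: every point of $\Omega$ is within $\rho$ of some $p_i$, and $|p_i-p_j|\le\rho$ whenever $|i-j|\le4m$.

For an example, take normally reflected Brownian motion in $\Omega$ and add an adapted drift bounded by $L$ through a Girsanov change of measure. Sample it at any stopping times whose gaps lie in $[\Delta^2/L,L\Delta^2]$. We call this a *reflected diffusion*.

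**Proposition 1** (Reflected Diffusions). *If $N\Delta^2\ge C\ell^3$ and $\rho\ge\eta\ell$, every reflected diffusion satisfies (M1)–(M2) with a larger constant in place of $L$, and $\mathbb P(\mathcal E)\ge1-1/N$.*

*Proof.* See Appendix A. ∎

### C. Prior Knowledge and Error Metric

The estimator is given $x_1,\dots,x_N$, the parameters $L,\sigma,\Delta,\rho$, and one of the following pieces of knowledge about $\Omega\in\mathcal P_L$.

| Case | Knowledge | Ambiguity group $\mathcal G$ | Exponent $\kappa$ |
|---|---|---|---|
| 1 | $\Omega$ itself | isometries preserving $\Omega$ | $1$ |
| 2 | $\Omega$ is right-angled, i.e., all walls are axis-parallel | similarities | $5/6$ |
| 3 | nothing more | similarities | $1/2$ |

Reflections are included in $\mathcal G$. The outputs are positions $\hat p_i$, a plan $\hat\Omega$, and a map $\hat f:\mathbb C\to\mathbb R^D$. Their error is

$$\mathrm{err}=\inf_{g\in\mathcal G}\max\Big\{\max_i|g(\hat p_i)-p_i|,\ d_H(g\hat\Omega,\Omega),\ \sup_{p\in\Omega}|\hat f(g^{-1}p)-f(p)|\Big\}.$$

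## III. Subspace Feature Extraction

In constructing the estimator, we assume that $N$ is large, $\rho^\kappa\ell^9\le c$, $\rho\ge cN^{-1/2}$ and $8m\le N$. Otherwise, either $\mathcal E$ is empty or a constant output meets the bound of Theorem 1. Put $h=\rho\ell^5$.

### A. Charts and Cells

Cut the sequence into $n=\lfloor N/4m\rfloor$ blocks of length $4m$. Let $\bar x_t$ be the mean of block $t$, and let $y_t=p_{4mt}$. Let $\mathcal E^*$ be the part of $\mathcal E$ on which, for all $t$,

$$|\bar x_t-f(y_t)|\le(L+1)\rho. \tag{2}$$

Sub-Gaussian concentration gives $\mathbb P(\mathcal E\setminus\mathcal E^*)\le CNe^{-c\ell^2}$.

We use Whitney's extension theorem [19, Ch. VI]. It states that a bounded first-order jet on a closed set, with Lipschitz derivative and quadratic Taylor remainder, extends to a smooth map on the whole space with comparable bounds. Apply it to the jet with value $p$ and derivative $\nabla f(p)^+$ (the pseudoinverse) at $f(p)$. This shows that $f$ has a $C$-smooth left inverse $\mathbb R^D\to\mathbb C$.

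By the Arzelà–Ascoli theorem, for each $\delta_2>0$ there is therefore a finite list of $C$-smooth *charts* $\psi:\mathbb R^D\to\mathbb C$ such that, for every $\Omega$ and $f$, one of them satisfies

$$\|\psi\circ f-\mathrm{id}\|_{C^1(\Omega)}\le\delta_2. \tag{3}$$

The smoothness bound does not depend on $\delta_2$, and the charts can be taken to be splines. The constant $\delta_2$ is fixed in Lemma 2, so the list does not depend on $N$.

For a chart $\psi$, write $\Psi=\psi\circ f$ and $w_t=\psi(\bar x_t)$. We retain $\psi$ only if

$$|\bar x_s-\bar x_t|\le2L|w_s-w_t|+h\quad\text{for all }s,t. \tag{4}$$

Partition the chart plane into square *cells* with corners in $h\mathbb Z^2$. An index $t<n$ is a *visit* to the cell containing $w_t$.

- A cell is *full* if every point within $h$ of it is within $\rho\ell$ of some $w_t$. This property is observable.
- A cell is *deep* if it lies in $\Psi(\Omega)$ at distance at least $2h$ from $\Psi(\partial\Omega)$. This property is not random.

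Let $\mathcal U$ be the union of the full cells. Let $\Gamma$ be the set of centers of the full cells that touch a non-full cell.

**Lemma 1** (Chart Geometry). *There are constants $C_0,C_1$ such that the following holds on $\mathcal E^*$. If (4) holds, then $\Psi$ is $C_0$-regular. If $\Psi$ is $C_0$-regular, then:*

1. *Every full cell lies in $\Psi(\Omega)$, at distance at least $h/2$ from $\Psi(\partial\Omega)$, and has at least $c\ell^{10}$ visits.*
2. *Every deep cell is full.*
3. *$d_H(\Gamma,\Psi(\partial\Omega))\le C_1h$.*

*Proof.* See Appendix B. ∎

### B. Nearly Unbiased Features under an Unknown Pace

An isotropic step $\zeta$ appears in the chart as $u=\partial\Psi\,\zeta+\bar\partial\Psi\,\bar\zeta$. The ratio $\mathbb Eu^2/\mathbb E|u|^2$ does not depend on the pace, and equals

$$a=\frac{2\,\partial\Psi\,\bar\partial\Psi}{|\partial\Psi|^2+|\bar\partial\Psi|^2}.$$

We also regard $a$ as a function on $\Psi(\Omega)$, and write $a_K$ for its value at the center of a cell $K$. The feature we need is

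$$\nu=-\frac{a}{1+\sqrt{1-|a|^2}}=-\sum_{k\ge0}b_k\,a|a|^{2k},\qquad b_k\ge0,\quad\sum_kb_k=1. \tag{5}$$

If $\Psi$ preserves orientation, then $\nu=-\bar\partial\Psi/\overline{\partial\Psi}$. The chain rule then gives, for every $C^1$ map $G$,

$$\bar\partial(G\circ\Psi)=\overline{\partial\Psi}\cdot(\bar\partial G-\nu\,\partial G)\circ\Psi. \tag{6}$$

Thus conformality of $G\circ\Psi$ is a linear equation in $G$.

For a visit $t$, define

$$u_t=\frac{\nabla\psi(\bar x_t)}{m\eta}\sum_{1\le k\le2m,\ k\text{ odd}}\big(x_{4mt+k+2m}-x_{4mt+k}\big),$$

and define $u_t'$ in the same way with even $k$. Replace either number by zero if its modulus exceeds $\ell$. Set $A_t=u_tu_t'$ and $V_t=\operatorname{Re}(u_t\overline{u_t'})$.

The ratio $\sum A_t/\sum V_t$ over the visits to a cell is biased. We instead use weights that depend only on the past and normalize themselves. Divide the first $(2\ell+1)\ell^8$ visits to $K$, in time order, into rounds $r=0,\dots,2\ell$ of $M=\ell^8$ visits each. Number the visits of one round by $j=1,\dots,M$, put $\gamma=\ell^{-6}$, and define

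$$\hat a_{K,r}=\sum_{j=1}^M\gamma P_jA_j,\qquad P_j=\prod_{k<j}(1-\gamma V_k). \tag{7}$$

Then evaluate (5) using a fresh round for each factor:

$$\hat\nu=-\sum_{k=0}^{\ell}b_k\,\hat a_{K,0}\prod_{j=1}^k\overline{\hat a_{K,2j-1}}\,\hat a_{K,2j}\quad\text{on }K. \tag{8}$$

A *dyadic square* is a square of the grid $2^jh\mathbb Z^2$ with $h\le2^jh\le1$. For a bounded function $E$, let

$$\|E\|_*=\sup_{S\text{ dyadic}}\frac1{\operatorname{side}(S)}\Big|\int_SE\Big|.$$

**Proposition 2** (Cancellation of Feature Errors). *On $\mathcal E^*$, outside an event of probability at most $N^{-2}$, the following holds for every listed chart such that $\Psi$ is $C_0$-regular. For all full cells and all rounds,*

$$|\hat a_{K,r}-a_K|\le C(\ell^{-1/2}+h).$$

*If also $|a|\le1/4$ on $\Omega$, then $|\hat\nu|\le1$ on $\mathcal U$ and $\|\mathbf 1_{\mathcal U}(\hat\nu-\nu)\|_*\le Ch$.*

*Proof.* See Appendix C. ∎

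The guarantee for a single cell is weak. However, the average error over a square of side $s$ is $O(h/s)$, and this is what the matching step needs.

## IV. Matching via Conformal Rigidity

### A. The Rigidity of Straight Walls

**Proposition 3** (Rigidity). *Let $\Omega\in\mathcal P_L$ and $0<\varepsilon\le c$. Let $\Phi:\Omega\to\mathbb C$ be $L$-smooth, with $|\Phi-H|\le\varepsilon$ for some $H$ that is continuous on $\Omega$ and holomorphic in its interior. Suppose that $\Phi$ maps each wall $e$ to within $\varepsilon$ of a line $\Lambda_e$.*

1. *If $e\subset\Lambda_e$ for all $e$, then $|\Phi(z)-z|\le C\varepsilon\log(1/\varepsilon)$ on $\Omega$.*
2. *If $\Omega$ is right-angled and $\Lambda_e\parallel e$ for all $e$, then $|\Phi(z)-\alpha z-\beta|\le C\varepsilon^{5/6}\log(1/\varepsilon)$ on $\Omega$ for some $\alpha,\beta\in\mathbb C$.*
3. *In general, $|\Phi(z)-\alpha z-\beta|\le C\varepsilon^{1/2}\log(1/\varepsilon)$ on $\Omega$ for some $\alpha,\beta\in\mathbb C$.*

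*Proof.* See Appendix D. ∎

The fractional exponents come from the corners. A conformal perturbation that slides a $270^\circ$ corner along the boundary behaves like $\mu z^{1/3}$. Its second derivative is bounded outside radius $\mu^{3/5}$, and inside that radius its size is only $\mu^{6/5}$. A perturbation that changes an angle behaves like $\mu z\log z$, and the corresponding size is about $\mu^2$.

### B. Coarse Matching

In Case 1, the only *candidate plan* is $\Omega$. Otherwise, the candidates are the plans in $\mathcal P_{2L}$ with vertices in $h\mathbb Z^2$, restricted to right-angled ones in Case 2.

A pair $(\psi,\Omega')$ of a chart and a candidate is *accepted* if

- (4) holds;
- $d_H(\{w_t\},\Omega')\le\delta_1$;
- every full cell has enough visits for (8) and satisfies $|\hat a_{K,0}|\le\delta_1$.

Put $R=20LC_1h$. To a wall $e'$ of $\Omega'$ with unit direction $\tau_{e'}$, assign the boundary points

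$$\Gamma_{e'}=\{y\in\Gamma:\ \operatorname{dist}(y,e')\le3\delta,\ \ \operatorname{dist}(y+R\tau_{e'},\Gamma)\le R/(2L)\}.$$

**Lemma 2** (Wall Correspondence). *There are small constants $\delta,\delta_1,\delta_2$ for which the following holds on the event of Proposition 2. Every accepted pair has $|a|\le1/4$. It also has a similarity $g$, with ratio in $[1/C_0,C_0]$, such that after replacing $(\Omega,p_i,f)$ by $(g\Omega,gp_i,f\circ g^{-1})$:*

1. *$\|\Psi-\mathrm{id}\|_{C^1}\le\delta$.*
2. *The walls $e$ of $\Omega$ correspond bijectively to the walls $e'$ of $\Omega'$, with endpoints within $\delta$. In Case 1, $g$ preserves $\Omega$ and $e'=e$. In Case 2, $g$ preserves the pair of axis directions and $e'\parallel e$.*
3. *$d_H(\Gamma_{e'},\Psi(e))\le Ch$.*

*Moreover, some accepted pair has these properties with $g=\mathrm{id}$ and with endpoints within $h$.*

*Proof.* See Appendix E. ∎

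### C. Fine Matching by Linear Programming

Let $\mathcal S$ be the set of complex tensor-product quadratic splines with knots in $h\mathbb Z^2$, on a fixed square containing the range of every chart. We bound the real and imaginary parts of their coefficients, and of the first and second divided differences of these coefficients, by a large constant.

Members of $\mathcal S$ are $C$-smooth. The inverse of any $C_0$-regular $\Psi$ is within $Ch$ in $C^1$ of a member of $\mathcal S$: take as coefficients the values of its Whitney extension at the cell centers.

For an accepted pair, solve the linear program

$$\begin{aligned}\underset{G\in\mathcal S,\ \lambda}{\text{minimize}}\quad&\lambda\\ \text{subject to}\quad&\|\operatorname{Re}E_G\|_*\le\lambda,\quad\|\operatorname{Im}E_G\|_*\le\lambda,\\ &\operatorname{dist}(G(y),\operatorname{line}(e'))\le\lambda\quad\text{for all }e'\text{ and }y\in\Gamma_{e'},\end{aligned} \tag{9}$$

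where $E_G=\mathbf 1_{\mathcal U}(\bar\partial G-\hat\nu\,\partial G)$.

**Algorithm 1** (Wall matching)

1. Compute the block means. For each chart satisfying (4), compute (7) and (8) on the full cells with enough visits.
2. Solve (9) for every accepted pair, and keep the solution with the smallest $\lambda$. If no pair is accepted, return a constant output.
3. Return $\hat\Omega=\Omega'$, and $\hat p_i=G(w_t)$ for $i$ in block $t$. Leftover samples use the last block.
4. Return $\hat f(z)=\bar x_t$, where $t$ minimizes $|G(w_t)-z|$.

There are $O(1)$ charts and $N^{O(L)}$ candidates. Each program has $O(N)$ variables and constraints, and its entries may be rounded to $O(\log N)$ bits. The running time is therefore polynomial for fixed $D$ and $L$. The chart list is very large, so this is a complexity statement and not a claim of practical speed.

### D. Accuracy and Optimality

**Theorem 1** (Achievability). *Under the model of Section II, in each of the three cases, Algorithm 1 satisfies*

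$$\mathbb P\big(\mathcal E\text{ occurs and }\mathrm{err}>C\rho^{\kappa}\ell^{9}\big)\le1/N .$$

*In particular, for reflected diffusions with $N\Delta^2\ge C\ell^3$, the choice $\rho=\eta\ell$ gives $\mathrm{err}\le C(\sigma\Delta)^{\kappa/2}\ell^{10}$ with probability at least $1-2/N$.*

*Proof.* See Appendix F. ∎

For fixed $\sigma$ and $C\ell^3\le N\Delta^2\le N^{o(1)}$, the three bounds are $N^{-1/4}$, $N^{-5/24}$ and $N^{-1/8}$, up to factors $N^{o(1)}$.

If the plan is known and has no symmetry, the recovered coordinates are absolute. For any partition into regions, every sample farther than $\mathrm{err}$ from the region boundaries then receives its correct label. For diffusive walks, this solves the clustering and matching tasks of [1] without sensor positions and with arbitrary revisits.

**Theorem 2** (Optimality). *Let $L$ be sufficiently large, depending on the plan in Case 1. Let $N\Delta^2\ge C\ell^3$ and $\eta\ell\le\rho\le c$.*

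1. *In each case, every estimator has a model satisfying Section II under which $\mathbb P(\mathcal E\text{ occurs and }\mathrm{err}\ge c(\rho/\ell)^\kappa)\ge1/3$.*
2. *In Case 1, let the walk be stationary reflected Brownian motion sampled at times $i\Delta^2$, with noise $\mathcal N(0,\sigma^2I/4)$. For every $L$-regular $f$, every estimator has $\mathbb P(\mathrm{err}\ge c\sqrt{\sigma\Delta})\ge1/3$, even if it is given $f$.*

*Proof.* See Appendix G. ∎

Part 1 uses walks that keep a distance of order $\rho$ from the walls, which the model allows. For walks reflected exactly at the walls, optimality is proved only in Case 1, by part 2.

## V. Conclusion

For a regular radio map and a nearly isotropic walk at an unknown pace, straight walls determine the trajectory, the radio map and the floor plan, up to a similarity. The optimal error exponents are $1$, $5/6$ and $1/2$ for known, right-angled and general polygonal plans. The logarithmic factors have not been optimized. Walks made of long straight segments and temporally correlated noise lie outside the model.

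## Appendix A: Proof of Proposition 1

In a bounded planar Lipschitz domain, for $t\le1$, the transition density of reflected Brownian motion lies between $ct^{-1}e^{-C|x-y|^2/t}$ and $Ct^{-1}e^{-c|x-y|^2/t}$ [20]. The constants are uniform over $\mathcal P_L$. With the strong Markov property, this has two consequences.

First, the probability of moving farther than $r$ within time $t\le C$ is at most $Ce^{-cr^2/t}$.

Second, consider the time spent in a small disc of radius $r$, centered in $\Omega$, during a unit interval. From every starting point, its mean lies between $cr^2$ and $Cr^2\log(1/r)$. Hence the disc is hit with probability at least $c/\log(1/r)$.

Over bounded time intervals, the Girsanov density and its reciprocal have bounded conditional second moments. By the Cauchy–Schwarz inequality, adding the drift preserves the first bound and changes the second to $c/\log^2(1/r)$, conditionally on the past.

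The first bound gives (M1). It also gives the displacement condition in $\mathcal E$, except with probability $CNe^{-c\ell^2}$. Since $\rho\ge\Delta\ge N^{-1/2}$, we can cover $\Omega$ by $CN$ discs of radius $\rho/4$. Each is missed with probability at most $\exp(-cN\Delta^2/\ell^2)\le N^{-3}$. Between samples, the motion stays within $\rho/4$ except with probability $CNe^{-c\ell^2}$. This proves $\mathbb P(\mathcal E)\ge1-1/N$.

A step starting at distance at least $\rho$ from the walls meets them with probability at most $Ce^{-c\ell^2}$. Otherwise it equals $B_T+O(\Delta^2)$, where $B$ is a complex Brownian motion and $T\in[\Delta^2/L,L\Delta^2]$ is a stopping time. Optional stopping gives $\mathbb EB_T=\mathbb EB_T^2=0$ and $\mathbb E|B_T|^2=2\mathbb ET$. Thus $|\mathbb E\zeta|\le C\Delta^2$ and $|\mathbb E\zeta^2|\le C\Delta^3$, and (M2) follows.

The same proof works with any fixed multiple of $\rho$ in the distance conditions. ∎

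## Appendix B: Proof of Lemma 1

On $\mathcal E^*$, the points $y_t$ with $t<n$ are $3\rho$-dense in $\Omega$, and $|w_t-\Psi(y_t)|\le C\rho$. Hence (4) gives

$$|p-q|\le C|\Psi(p)-\Psi(q)|+Ch\qquad(p,q\in\Omega).$$

Apply this to the ends of any diameter of a disc of radius $c\sqrt h$ in $\Omega\cap B(p,\sqrt h)$. Taylor expansion shows that the least singular value of $\nabla\Psi(p)$ is at least $c$. This gives the lower Lipschitz bound for $|p-q|$ below a small constant, and the display gives it for the other pairs.

Now let $\Psi$ be $C_0$-regular. By invariance of domain, $\Psi(\partial\Omega)$ is the boundary of $\Psi(\Omega)$. Property (P3) passes to $\Psi(\Omega)$, because $\Psi$ is bi-Lipschitz and is within $O(r^2)$ of a nondegenerate affine map at scale $r$.

Suppose that a boundary point were within $h/2$ of a full cell. Then some point within $h$ of the cell would be at distance $ch\gg\rho\ell$ from $\Psi(\Omega)$, contradicting fullness. A full cell is also within $2\rho\ell$ of $\Psi(\Omega)$, so it lies inside. It has at least $c(h/\rho)^2$ visits, since the $w_t$ are $C\rho$-dense there. This proves part 1, and the same density proves part 2.

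For part 3, a full cell farther than $Ch$ from the boundary has only deep neighbors. Conversely, a boundary point lies in a non-full cell and, by (P3), within $Ch$ of a deep cell. The segment between them passes from a full cell to a non-full one. ∎

## Appendix C: Proof of Proposition 2

### 1. One block

Let $\mathcal H_t$ be generated by $\mathcal F_{4mt}$ and the noise up to time $4mt$. By the noise assumption, the walk has the same conditional law given $\mathcal H_t$ as given $\mathcal F_{4mt}$.

Call $t$ *good* if $d(y_t)\ge3\rho$ and (2) holds for $t$. This property is $\mathcal H_t$-measurable. By Lemma 1, on $\mathcal E^*$ every visit to a full cell is good. We claim that for good $t$,

$$|\mathbb E[A_t-a(y_t)V_t\mid\mathcal H_t]|\le C\rho,\qquad c\le\mathbb E[V_t\mid\mathcal H_t]\le C. \tag{10}$$

Condition on $\mathcal H_t$, and number the next steps $1,\dots,4m$. Stop them once the walk comes within $\rho$ of a wall. Let $\xi_k$ be the stopped step minus its conditional mean. The subtracted means have total size at most $4m\rho\Delta^2/\eta\le8\rho\eta$.

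By (M1), the largest partial sum of the $\xi_k$ is sub-Gaussian at scale $C\eta$. So is the averaged noise. Stopping and truncation at $\ell$ therefore have probability at most $Ce^{-c\ell^2}$. The untruncated $u_t,u_t'$ and their noiseless parts have $L^4$ norm at most $C\sqrt m\le C\sqrt N$. These rare events thus change the expectations in (10) by $O(\rho)$.

Remove the truncation first. Given the walk, $u_t$ and $u_t'$ contain independent centered noise, so the noise drops out of the means of $A_t$ and $V_t$. By Taylor expansion and (2), the noiseless part of $u_t$ equals, up to $O(\rho)$ in $L^2$,

$$\partial\Psi(y_t)\,Y+\bar\partial\Psi(y_t)\,\bar Y,\qquad Y=\eta^{-1}\sum_k\omega_k\xi_k .$$

The error accounts for the drift, the curvature of $f$, the differences $p_i-q_i$, and the error in $\nabla\psi(\bar x_t)$. The same formula holds for $u_t'$, with $Y'$ and weights $\omega_k'$.

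Both weight sequences are deterministic and lie in $[0,1]$. They equal $1$ at $k=2m+1$ and change by at most $1/m$ per step, so $\sum\omega_k\omega_k'\ge cm$. Martingale orthogonality and (M2) give $\mathbb EYY'=O(\rho)$ and $\mathbb EY\overline{Y'}=v$ for a real $v\in[c,C]$. Therefore

$$\mathbb EA_t=2v\,\partial\Psi\,\bar\partial\Psi+O(\rho),\qquad\mathbb EV_t=v(|\partial\Psi|^2+|\bar\partial\Psi|^2)+O(\rho),$$

which proves (10). For a good visit to a cell $K\subset\Psi(\Omega)$, replacing $a(y_t)$ by $a_K$ changes $C\rho$ to $Ch$.

### 2. One round

We use Azuma's inequality in the following form. If martingale differences $X_t$ have predictable bounds $|X_t|\le\beta_t$, then for each fixed $v$,

$$\mathbb P\Big(\big|\textstyle\sum X_t\big|>C\sqrt{v\ell},\ \sum\beta_t^2\le v\Big)\le N^{-10}. \tag{11}$$

The cell, round and rank of visit $t$, and all quantities computed from earlier visits, are $\mathcal H_t$-measurable. We insert the indicator that $t$ is good into every sum, which changes nothing for full cells on $\mathcal E^*$. Inequality (11) is used at most $N^3$ times.

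Since $|A_t|,|V_t|\le\ell^2$, (10) and (11) give, within each round,

$$\sum_{k\le j}V_k\ge cj-C\ell^{5/2}\sqrt j\ge cj/2-C\ell^5 .$$

Thus $0<P_j\le Ce^{-c\gamma j}$. It follows that $\sum\gamma P_j\le C$, $\sum\gamma^2P_j^2\le C\gamma$ and $P_{M+1}\le Ce^{-c\ell^2}$. The telescoping identity $\sum\gamma P_jV_j=1-P_{M+1}$ yields

$$\hat a_{K,r}-a_K=\sum_j\gamma P_j(A_j-a_KV_j)-a_KP_{M+1}. \tag{12}$$

The conditional means in this sum total $O(h)$. The centered part satisfies (11) with $v=C\gamma\ell^4=C\ell^{-2}$. This proves the first assertion.

### 3. Sums over cells

If $|a|\le1/4$, then all $|\hat a_{K,r}|\le1/2$, so $|\hat\nu|\le1$. In (8), replace the $\hat a_{K,r}$ by $a_K$ one at a time, starting from the last round. With $\nu_K$ the value of $\nu$ at the center of $K$, this gives

$$\hat\nu|_K-\nu_K=\sum_{r=0}^{2\ell}\theta_{K,r}\,(\hat a_{K,r}-a_K)^{\sharp}+O(16^{-\ell}),$$

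where $\sharp$ denotes conjugation for odd $r$. Each coefficient depends only on $a_K$ and on earlier rounds, and $|\theta_{K,r}|\le2^{-r}$.

Let $S$ be a dyadic square of side $s$. It contains a nonrandom set of $k\le(s/h)^2$ deep cells. Substitute (12) and sum over these cells. Ordered by time, the centered terms form a single martingale, to which (11) applies with $v=Ck\ell^{-2}$. The other terms total $O(kh)$. Since $\nu$ is Lipschitz, the integral of $\hat\nu-\nu$ over these cells has modulus at most $Ch^2(\sqrt k+kh)\le Chs$.

The rest of $S\cap\Psi(\Omega)$ lies within $Ch$ of $\Psi(\partial\Omega)$. As $\Psi$ is bi-Lipschitz,

$$\operatorname{area}\big((S\cap\Psi(\Omega))\setminus\text{deep cells}\big)\le Chs. \tag{13}$$

This proves the second assertion. ∎

## Appendix D: Proof of Proposition 3

**Lemma 3.** *Let $W$ be holomorphic on a bounded open set $O$ and continuous on its closure. If $W(\partial O)$ lies within $\varepsilon$ of a union of at most $L$ lines through $0$, then $|W'(z)|\le C\varepsilon/\operatorname{dist}(z,\partial O)$.*

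*Proof.* Let $Z$ be the closed $\varepsilon$-neighborhood of the lines. Each point outside $Z$ is joined to infinity by a radial ray outside $Z$. On a component where $W$ is not constant, the image is open and bounded, with boundary in $Z$. The image therefore lies in $Z$.

By comparing areas, $Z$ contains no disc of radius $2L\varepsilon$. Bloch's theorem [21] states that $W(B(z,s))$ contains a disc of radius $cs|W'(z)|$ whenever $B(z,s)\subset O$. The claim follows. ∎

### 1. Known walls

Apply Lemma 3 to $H(z)-z$, using the lines through $0$ parallel to the walls. This gives $|H'(z)-1|\le C\varepsilon/d(z)$. By (P2), $H(z)-z$ oscillates by at most $C\varepsilon\log(1/\varepsilon)$ on $\{d\ge\varepsilon\}$.

The same holds for $\Phi(z)-z$ on all of $\Omega$, because this function is Lipschitz. At a corner, its value is within $\varepsilon$ of two transversal lines through $0$, and hence is $O(\varepsilon)$. This proves part 1.

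### 2. General walls

Put $r=\sqrt\varepsilon$. If $d(z)\ge r$, then on the circle $|\zeta|=r$,

$$H(z+\zeta)=\Phi(z)+\partial\Phi(z)\,\zeta+\bar\partial\Phi(z)\,\bar\zeta+O(r^2).$$

Comparing Fourier coefficients, and using that $\nabla\Phi$ is Lipschitz, we obtain

$$H'=\partial\Phi+O(r)\ \text{ on }\{d\ge r\},\qquad\bar\partial\Phi=O(r)\ \text{ on }\Omega. \tag{14}$$

Let $n_e(s)$ be the signed distance from $\Phi$ to $\Lambda_e$, as a function of arclength on $e$. It is bounded by $r^2$ and has a Lipschitz derivative, so $|n_e'|\le Cr$. By (14), the values of $\partial\Phi$ on $e$ lie within $Cr$ of a line through $0$. This line is the real axis when $\Lambda_e\parallel e$.

Apply Lemma 3 to $H'$ on $\{d>r\}$. It gives $|H''(z)|\le Cr/d(z)$ for $d(z)\ge2r$. By (P2) and (14), $\partial\Phi=H'(z_*)+O(r\log(1/r))$, first on $\{d\ge Cr\}$ and then on $\Omega$. Integration along the paths of (P1) proves part 3.

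### 3. Right-angled walls

Fix $z_0$ with $d_0=d(z_0)\ge Cr$. Let $\mathfrak g$ be the Green function of $\Omega$ with singularity $-\log|z-z_0|$, and put $Q=\partial\mathfrak g$. Let $\varrho(z)$ be the distance to the nearest corner. For $|z-z_0|\ge d_0/4$,

$$0\le\mathfrak g(z)\le C\min\{1,(\varrho(z)/d_0)^{2/3}\}.$$

The constant bound follows by comparison with the complement of a wall segment of length $cd_0$ nearest to $z_0$. The other is the harmonic measure bound in a sector of radius $cd_0$ and opening at most $3\pi/2$.

For $|z-z_0|\ge d_0/2$, odd reflection extends $\mathfrak g$ harmonically to a disc about $z$ of radius $c\min\{\varrho,|z-z_0|\}$. Hence

$$|Q'|\le C\big(|z-z_0|^{-2}+\varrho^{-4/3}d_0^{-2/3}\big),\qquad|Q|\le Cr^{-1/3}d_0^{-2/3}\ \text{ where }\varrho=r.$$

Remove from $\Omega$ the discs of radius $r$ about the corners, and integrate over the boundary of what remains. Then $\oint|Q'||dz|\le Cr^{-1/3}/d_0$. The principal part of $Q'$ at $z_0$ is $\frac12(z-z_0)^{-2}$. Since $\varepsilon r^{-1/3}=\varepsilon^{5/6}$, the residue theorem and integration by parts give

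$$\pi iH'(z_0)=\oint HQ'\,dz=-\oint Q\,d\Phi+O(\varepsilon^{5/6}/d_0).$$

We bound the real part of the last integral.

On a wall, $Q\,dz=iP\,ds$ with $P$ real, because $\mathfrak g$ vanishes there. Thus $\operatorname{Re}(Q\,d\Phi)=\pm Pn_e'\,ds$. Integrating by parts and using $|n_e|\le\varepsilon$ gives a contribution $O(\varepsilon^{5/6}/d_0)$.

On the arc around a corner, the previous subsection shows that $\partial\Phi=\alpha_0+O(r)$ with a real constant $\alpha_0$, and that $\bar\partial\Phi=O(r)$. The main term vanishes, since $\operatorname{Re}\int\alpha_0Q\,dz=\frac12\alpha_0\int d\mathfrak g=0$. The remainder is at most $Cr^2\sup|Q|\le C\varepsilon^{5/6}/d_0$.

Therefore $|\operatorname{Im}H'(z)|\le C\varepsilon^{5/6}/d(z)$ for $d(z)\ge Cr$. The gradient estimate for harmonic functions gives $|H''|\le C\varepsilon^{5/6}/d^2$, after enlarging the constant in $d\ge Cr$. Put $\alpha=H'(z_*)$ and integrate twice along the paths of (P2). On $\{d\ge Cr\}$, with the constant enlarged again,

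$$|H'-\alpha|\le C\varepsilon^{5/6}/d,\qquad|H-\alpha z-\beta|\le C\varepsilon^{5/6}\log(1/\varepsilon).$$

Every other point is within $O(r)$ of this set. Taylor expansion of $\Phi$ and (14) add an error $O(\varepsilon^{5/6}+r^2)$. This proves part 2. ∎

## Appendix E: Proof of Lemma 2

*Parts 1 and 2.* Fix any small $\delta$. For an accepted pair, $\Psi$ is $C_0$-regular and $d_H(\Psi(\Omega),\Omega')\le2\delta_1$. Every point of $\Psi(\Omega)$ is within $Ch$ of a full cell, so Proposition 2 gives $|a|\le2\delta_1$.

Suppose that no $\delta_1$ makes these facts imply parts 1 and 2. Take counterexamples with $\delta_1\to0$ and extend the maps by Whitney's theorem. Along a subsequence, the vertices of both plans converge and the maps converge in $C^1$.

The limit $g$ is a regular bijection between two polygonal plans with $\partial g\,\bar\partial g=0$. Its Jacobian does not vanish, so either $g$ or $\bar g$ is holomorphic. It maps each wall to an injective $C^1$ boundary arc with nonzero velocity. Such an arc cannot turn a corner, so it lies in one wall.

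By part 3 of Proposition 3 with $\varepsilon\to0$, $g$ is a similarity. It maps corners onto corners, preserves $\Omega$ in Case 1, and preserves the pair of axis directions in Case 2. This $g$ satisfies parts 1 and 2 for late terms of the sequence, a contradiction.

*Part 3.* We show that parts 1 and 2 imply part 3 when $\delta$ is a small enough constant. They imply that $\Psi-\mathrm{id}$ is $C\delta$-Lipschitz and that $|\tau_e-\tau_{e'}|\le C\delta$.

Suppose that $p$ and $p+R\tau_e$ lie on $e$. A point of $\Gamma$ within $C_1h$ of $\Psi(p)$ then belongs to $\Gamma_{e'}$, because $2C_1h+C\delta R\le R/(2L)$. Thus $\Psi(e)$ lies within $Ch$ of $\Gamma_{e'}$.

Conversely, let $y\in\Gamma_{e'}$. By Lemma 1, there are $p,p'\in\partial\Omega$ with $|\Psi(p)-y|\le C_1h$, $\operatorname{dist}(p,e)\le6\delta$, and

$$|p'-p-R\tau_e|\le R/(2L)+2C_1h+C\delta R<R/L .$$

If $\operatorname{dist}(p,e)>5R$, then $p$ and $p'$ lie on the same wall adjacent to $e$. The display then contradicts $|\sin\theta|\ge1/L$. Hence $y$ is within $Ch$ of $\Psi(e)$.

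*Existence.* Having fixed $\delta$ and then $\delta_1\le\min\{\delta,1/8\}$, take $\delta_2=c\delta_1$. Choose a chart satisfying (3). By (P1), it has $|\Psi(p)-\Psi(q)|\ge|p-q|/2$, so (4) holds. Pair it with $\Omega$ in Case 1, and otherwise with the plan obtained by rounding the vertices of $\Omega$. The remaining tests hold by Lemma 1 and Proposition 2. Parts 1 and 2 hold with $g=\mathrm{id}$. ∎

## Appendix F: Proof of Theorem 1

Work on the event of Proposition 2, which contains all of $\mathcal E$ except probability $1/N$.

*A summation bound.* Let $E$ vanish outside a set $X$, and let $S$ be a dyadic square of side $s$. If $|k|\le1$ and $k$ is $1/s$-Lipschitz on $X\cap S$, then

$$\Big|\int_SEk\Big|\le Cs\big(\ell\|E\|_*+h\|E\|_\infty\big). \tag{15}$$

To see this, freeze $k$ at one point of $X$ in each dyadic subsquare that meets $X$. Passing from side $2s'$ to side $s'$ changes the integral by at most $(s/s')^2\cdot C(s'/s)\cdot s'\|E\|_*$. There are $O(\ell)$ levels, and the error at the last level is at most $Csh\|E\|_\infty$.

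By (15) and Proposition 2, every $G\in\mathcal S$ satisfies

$$\|\mathbf 1_{\mathcal U}(\hat\nu-\nu)\,\partial G\|_*\le Ch\ell. \tag{16}$$

*The optimal value is small.* Take the pair in the last sentence of Lemma 2. By (6), $\Psi^{-1}$ solves $\bar\partial G=\nu\,\partial G$, and it maps $\Psi(e)$ onto $e$. By (16) and Lemma 2, its spline approximation is feasible in (9) with $\lambda\le Ch\ell$.

*The output is nearly holomorphic.* Now take the selected pair and its solution $G$, and change coordinates by the similarity of Lemma 2. Put $\Phi=G\circ\Psi$ and $E=\mathbf 1_{\Psi(\Omega)}(\bar\partial G-\nu\,\partial G)$. Then $\|E\|_\infty\le C$, and (9), (13) and (16) give $\|E\|_*\le Ch\ell$.

For $z\in\Omega$, consider the Cauchy transform

$$T(z)=\frac1\pi\int_\Omega\frac{\bar\partial\Phi(p)}{z-p}\,dA(p)=\int_{\Psi(\Omega)}E(w)\,\frac{b(w)}{z-\Psi^{-1}(w)}\,dA(w).$$

The second expression follows from (6) and a change of variables. The factor $b$ is bounded and Lipschitz.

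Split the kernel by a Lipschitz partition of unity on dyadic annuli about $\Psi(z)$. The central piece, of radius $O(h)$, contributes $O(h)$. The piece at scale $s$ is bounded by $C/s$, is $C/s^2$-Lipschitz on $\Psi(\Omega)$, and meets $O(1)$ dyadic squares of comparable side. By (15), it contributes $O(h\ell^2)$. Summing over $O(\ell)$ scales gives $|T|\le Ch\ell^3$.

The function $H=\Phi-T$ is continuous on $\Omega$ and holomorphic in its interior.

*Conclusion.* By (9) and Lemma 2, $\Phi(e)$ lies within $Ch\ell$ of $\operatorname{line}(e')$. Apply Proposition 3, with a larger $L$ and $\varepsilon=Ch\ell^3=C\rho\ell^8$. It gives

$$\sup_\Omega|\Phi(z)-\alpha z-\beta|\le C\rho^\kappa\ell^9,$$

with $\alpha=1$ and $\beta=0$ in Case 1.

The map $\Phi$ sends each corner to within $C\varepsilon$ of the corresponding corner of $\Omega'$. Hence $c\le|\alpha|\le C$, and $d_H(\Omega',\alpha\Omega+\beta)\le C\rho^\kappa\ell^9$. By (2), $|\hat p_i-\Phi(p_i)|\le C\rho$.

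Finally, the $y_t$ are $3\rho$-dense. The index $t$ that defines $\hat f(\alpha p+\beta)$ therefore satisfies $|y_t-p|\le C\rho^\kappa\ell^9$, and (2) bounds the error of the map. Undoing the change of coordinates costs only a constant factor.

The statement for reflected diffusions follows from Proposition 1. ∎

## Appendix G: Proof of Theorem 2

### 1. Indistinguishable plans

Write $\Omega^{(r)}$ for the plan obtained by moving every wall of $\Omega$ inward by $r$. Fix small constants $c_2\ll c_1$.

We will construct plans $\Omega_0,\Omega_1$ and a holomorphic map $H$ on a neighborhood of $\Omega_0$, whose image contains $\Omega_1$, with these properties:

- $H-\mathrm{id}$ has a small Lipschitz constant, and $|H''|$ is bounded by an absolute constant;
- the image of each wall of $\Omega_0$ is within Hausdorff distance $c_2\rho$ of the corresponding wall of $\Omega_1$.

Given these, let $p_i$ be reflected Brownian motion in $\Omega_0^{(c_1\rho)}$, sampled at times $i\Delta^2$. Compare two noiseless models:

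- plan $\Omega_0$, map $p\mapsto(p,0,\dots,0)$, and walk $p_i$;
- plan $\Omega_1$, map $p\mapsto(H^{-1}(p),0,\dots,0)$, and walk $H(p_i)$.

They produce identical data. In each model, reflection occurs only within $\rho/2$ of the walls. Away from the reflecting boundary, the image under $H$ is a time-changed Brownian motion, by conformal invariance. By Appendix A, both models satisfy Section II for large $L$, and both survey events hold with probability at least $1-2/N$.

It now suffices to show that, on these events, $\max_i|g(p_i)-H(p_i)|\ge c(\rho/\ell)^\kappa$ for all $g\in\mathcal G$. Indeed, an output that is accurate in both models would give a $g$ of bounded ratio violating this bound, by composing the two alignments. So the output fails in one of the models with probability at least $1/2-1/N$.

*Case 1.* Take $\Omega_0=\Omega_1=\Omega$ and $H(z)=z+c_2\rho$. The identity is at distance $c_2\rho$ from $H$, and every other symmetry is at a constant distance.

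For the other two cases, define $r$ by $r^2\log(1/r)=c_3\rho$, with $c_3\ll c_2$. Put $\mu=r^{2\kappa}$, so that $\mu\ge c(\rho/\ell)^\kappa$ and $\mu\gg\rho$. We take $\Omega_0=\Omega_*^{(r)}$ and $H=\mathrm{id}+\mu W$ on $\Omega_*^{(r/2)}$, where $\Omega_*$ and $W$ are fixed as follows.

*Case 2.* Let $\Omega_*$ be an L-shaped hexagon with reflex corner $v$. Let $W'$ be a conformal map of its interior onto the upper half-plane that sends $v$ to $\infty$. Straightening the corners and applying Schwarz reflection gives

$$|W'|\le C|z-v|^{-2/3},\qquad|W''|\le C|z-v|^{-5/3}.$$

Thus $W$ varies by $O(r^{1/3})$ over distances $O(r)$.

*Case 3.* Let $\Omega_*$ be a square. Let $W'$ be the logarithm of a conformal map onto the upper half-plane that sends two adjacent corners to $0$ and $\infty$. With $\varrho$ the distance to these corners,

$$|W'|\le C(1+|\log\varrho|),\qquad|W''|\le C/\varrho.$$

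Thus $W$ varies by $O(r\log(1/r))$ over distances $O(r)$.

In both cases these constants are absolute, so $\mu W'$ is small and $\mu W''$ is bounded on $\Omega_*^{(r/2)}$.

Along a wall of $\Omega_*$ with direction $\tau$, the normal component $\operatorname{Im}(W/\tau)$ has derivative $\operatorname{Im}W'$. This derivative is zero in Case 2 and constant in Case 3. Hence $H$ maps the corresponding wall of $\Omega_0$ to within $O(r^2\log(1/r)+\mu^2)=O(c_3\rho)$ of a line. In Case 2, the line is parallel to the wall. These lines bound the required plan $\Omega_1$.

Finally, $W$ is not affine on a fixed interior disc, so $H$ differs there from every similarity by at least $c\mu$. Since the $p_i$ are $\rho$-dense and $\rho\ll\mu$, the same holds on the walk. This proves part 1.

### 2. Known radio map

Let $i=\lfloor N/2\rfloor$, and consider the time window of half-length $m\Delta^2$ about $i\Delta^2$. As $\eta\to0$, two things hold with probability tending to one. The motion enters the window farther than $\sqrt\eta$ from the walls and from the fixed points of all nontrivial symmetries. It also moves less than $\sqrt\eta/2$ during the window.

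We may therefore replace the motion in the window by free Brownian motion, extending $f$ to a Lipschitz map on the plane. This changes probabilities by $o(1)$.

Let $\mathbb P$ be the joint law of the path and the data. Obtain $\mathbb P'$ by adding to the path a tent function of height $c_4\eta$ supported on the window, while leaving the data unchanged. The Cameron–Martin formula and the Gaussian noise model give

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\frac{c_4^2\eta^2}{m\Delta^2}+\frac{Cm\,c_4^2\eta^2}{\sigma^2}\le Cc_4^2 .$$

For small $c_4$, Pinsker's inequality bounds the total variation distance by $1/8$.

Outside the exceptional event, no $\hat p_i$ is within $c_4\eta/3$ of both the original and the shifted position, even modulo symmetries. If $s$ is the probability of this accuracy under $\mathbb P$, then $s+(s-1/8)\le1+o(1)$. Thus $s\le2/3$ for small $\eta$, which proves part 2. ∎

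## References

[1] Z. Xing and J. Chen, "Constructing indoor region-based radio map without location labels," arXiv:2308.16759, 2023.

[2] S. Jung, B. Moon, and D. Han, "Unsupervised learning for crowdsourced indoor localization in wireless networks," *IEEE Trans. Mobile Comput.*, vol. 15, 2016.

[3] Z. Xing *et al.*, "Survey-free radio map construction via HMM-based coarse-to-fine inference," arXiv:2605.11038, 2026.

[4] Z. Xing and J. Chen, "Self-localizing radio mapping via spatially regularized Bayesian trajectory inference," arXiv:2512.13701, 2025.

[5] B. Ferris, D. Fox, and N. Lawrence, "WiFi-SLAM using Gaussian process latent variable models," in *Proc. IJCAI*, 2007.

[6] M. Stahlke *et al.*, "Velocity-based channel charting with spatial distribution map matching," arXiv:2311.08016, 2023.

[7] E. Fan *et al.*, "Walks2Maps: Learning indoor geometry from crowdsourced Wi-Fi RTT and motion trajectories," arXiv:2611.28532, 2026.

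[8] C. Studer *et al.*, "Channel charting: Locating users within the radio environment using channel state information," *IEEE Access*, vol. 6, 2018.

[9] A. Singer and R. R. Coifman, "Non-linear independent component analysis with diffusion maps," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[10] A. Schwartz and R. Talmon, "Intrinsic isometric manifold learning with application to localization," *SIAM J. Imaging Sci.*, vol. 12, 2019.

[11] E. Peterfreund *et al.*, "Local conformal autoencoder for standardized data coordinates," *Proc. Natl. Acad. Sci. USA*, vol. 117, 2020.

[12] E. B. Anderes and M. L. Stein, "Estimating deformations of isotropic Gaussian random fields on the plane," *Ann. Statist.*, vol. 36, 2008.

[13] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, and M. Vetter, "Microstructure noise in the continuous case: The pre-averaging approach," *Stochastic Process. Appl.*, vol. 119, 2009.

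[14] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

[15] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," *Ann. Statist.*, vol. 29, 2001.

[16] L. M. Lui, K. C. Lam, T. W. Wong, and X. Gu, "Texture map and video compression using Beltrami representation," *SIAM J. Imaging Sci.*, vol. 6, 2013.

[17] K. Astala, S. Rohde, E. Saksman, and T. Tao, "Homogenization of iterated singular integrals with applications to random quasiconformal maps," *Rev. Mat. Iberoam.*, vol. 38, 2022.

[18] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[19] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[20] P. Gyrya and L. Saloff-Coste, *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains*, Astérisque, vol. 336, 2011.

[21] J. B. Conway, *Functions of One Complex Variable I*, 2nd ed., Ch. XII. Springer, 1978.
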